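# When Are Level-$k$ Functions the Most Discriminative Boolean Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two binary strings are either $\rho_0$-correlated or $\rho_1$-correlated, and each is compressed to one bit. Chen, Watanabe, and Yu showed that level-$k$ functions maximize the Kullback–Leibler divergence between the two output distributions among unbiased pairs of functions, and left arbitrary pairs open. We show that the answer is governed by $\sigma=|\rho_0-\rho_1|/(1-|\rho_1|)$, where $\rho_1$ is the reference correlation. If $\sigma$ is below an absolute constant, level-$k$ functions are optimal among all pairs at every block length. The limit $\sigma\to0$ gives the recently proved Amari–Kobayashi conjecture. If $\sigma$ is above another absolute constant, they are not optimal at large block lengths: the largest divergence over all block lengths has order $\min\{\sigma,\sigma^2\}$, while level-$k$ functions give at most $\ln(1+\sigma)$ for $\sigma\ge1$. For correlations of opposite signs, we prove that dictators are optimal among all pairs when $|\rho_1|\le1/2$. In the same regime, opposite Hamming balls are asymptotically optimal, with an explicit constant, when $\rho_0$ is fixed, the block length is unrestricted, and $|\rho_1|\to1$.

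## I. Introduction

Let $(X^n,Y^n)$ be a $\rho$-correlated pair of uniform binary strings, and let $P_\rho$ be the distribution of $(f(X^n),g(Y^n))$ for Boolean functions $f$ and $g$. Amari [1] asked which functions retain the most Fisher information about $\rho$, and Amari and Kobayashi conjectured that parities do (see [3]). Chen, Watanabe, and Yu [3] posed the same question for the divergence $D_{f,g}:=D(P_{\rho_0}\|P_{\rho_1})$. A level-$k$ function is one whose Fourier coefficients vanish outside level $k$. Such functions are optimal exactly when every pair satisfies
$$D_{f,g}\le L_n:=\max_{1\le k\le n}d\Big(\frac{1+\rho_0^k}{2}\Big\|\frac{1+\rho_1^k}{2}\Big),\tag{1}$$
where $d$ is the binary divergence.

In [3], inequality (1) is proved for unbiased pairs, and for $g=\pm f$ when both correlations are nonnegative. For arbitrary pairs, the case $\rho_1=0$ is the theorem of Pichler, Piantanida, and Matz [12]. Recently, Chen, Watanabe, and Yu [4] proved the Amari–Kobayashi conjecture, which is the limiting form of (1) as $\rho_0\to\rho_1$. To our knowledge, (1) had been neither proved nor refuted for arbitrary pairs at any $\rho_0\ne\rho_1$ with $\rho_1\neq0$.

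In this paper, we locate the threshold for (1), up to a constant factor, in terms of
$$\sigma:=\frac{|\rho_0-\rho_1|}{1-|\rho_1|}.$$
There are absolute constants $0<\sigma_0<\sigma_1$ such that (1) holds for all $n,f,g$ if $\sigma\le\sigma_0$, and fails for some pair at every large $n$ if $\sigma\ge\sigma_1$. The first statement implies the theorem of [4]. The second answers the question of [3] in the negative. We also determine the largest divergence over all block lengths, within absolute constant factors, for all $\rho_0,\rho_1$.

For correlations of opposite signs, we obtain sharp constants. Dictators are optimal among all pairs if $|\rho_1|\le1/2$. As $|\rho_1|\to1$ with $\rho_0$ fixed and $n$ unrestricted, a pair of biased threshold functions is asymptotically optimal. Dictators are also optimal for equal signs if $|\rho_0|,|\rho_1|\le1/3$.

In related work, Cung, Girish, and Telatar [5] showed that truncation is the best linear sketch for opposite signs. Our results show that, for one bit, nonlinear functions can be better by an unbounded factor.

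Several ingredients come from earlier work. The normalized covariance and the bound (6) below are from [4]. So is the idea that nonnegativity of a probability at every correlation limits its slope when it is small. The bound (3) follows [12]. Shifting correlations by common randomness, and essentially the quadratic upper bound in Theorem 3, are due to Hadar, Liu, Polyanskiy, and Shayevitz [7]. Opposite Hamming balls appear as near-extremizers of reverse hypercontractivity in [10]. Reading the square root of $-\ln T_\rho1_A$ as a distance from $A$ is a standard idea in short-time heat asymptotics [8].

Section II collects notation and tools. Section III proves the optimality results, and Section IV treats the regime where (1) fails. Section V lists what remains open.

## II. Fourier Analysis

We use the notation of [3], [11]. The parity on $S$ is $\chi_S$, the noise operator is $T_\rho$, and $\mu$ is the uniform measure on $\mathbb F_2^n$. Throughout, $\rho_0,\rho_1\in(-1,1)$, and $f,g:\mathbb F_2^n\to\{\pm1\}$ are nonconstant, since otherwise $D_{f,g}=0$. Complementing the input of $g$ negates both correlations, so in the proofs we take $\rho_1\ge0$. We abbreviate
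$$\mathsf d(x\|y):=d\Big(\frac{1+x}2\Big\|\frac{1+y}2\Big)=\int_x^y\frac{u-x}{1-u^2}\,du.$$

Let $p_i=\Pr(f=i)$, $q_j=\Pr(g=j)$, and $\beta=\sqrt{p_1p_{-1}q_1q_{-1}}$. Then $P_\rho(i,j)=p_iq_j+ij\beta s(\rho)$, where
$$s(\rho)=\sum_{k=1}^nc_k\rho^k,\qquad c_k=\frac1{4\beta}\sum_{|S|=k}\widehat f(S)\widehat g(S).$$
The Cauchy–Schwarz inequality gives $\sum|c_k|\le1$. Put $\lambda=\min\{p_1q_{-1},p_{-1}q_1\}/\beta$ and $\eta=\min\{p_1q_1,p_{-1}q_{-1}\}/\beta$. Both lie in $(0,1]$, and the four cells of $P_\rho$ have probabilities
$$\beta(\lambda-s),\quad\beta(\lambda^{-1}-s),\quad\beta(\eta+s),\quad\beta(\eta^{-1}+s).\tag{2}$$
Hence $-\eta\le s\le\lambda$ on $[-1,1]$, with strict inequalities on $(-1,1)$. Replacing $g$ by $-g$ negates $s$ and exchanges $\lambda$ and $\eta$. Writing $c_k^\pm$ for positive and negative parts, we get from $\sum c_k=s(1)\le\lambda$ that
$$\sum c_k^+\le\omega:=\frac{1+\lambda}2,\qquad\sum c_k^-\le\frac{1-s(1)}2.\tag{3}$$

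Define
$$W(u)=\beta\Big[\frac1{\lambda-u}+\frac1{\lambda^{-1}-u}+\frac1{\eta+u}+\frac1{\eta^{-1}+u}\Big].\tag{4}$$
Since the cells sum to one, $W(0)=1$. With $s_0=s(\rho_0)$ and $s_1=s(\rho_1)$, the divergence and the Fisher information are
$$D_{f,g}=\int_{s_0}^{s_1}(u-s_0)W(u)\,du,\qquad G(r)=s'(r)^2W(s(r)).\tag{5}$$
For $0\le u<\lambda$, putting (4) over a common denominator gives, as in [4, Lemma 1],
$$W(u)=\frac{\eta(1+u)^2}{(\eta+u)(1+\eta u)}\Phi_\lambda(u)\le\Phi_\lambda(u):=\frac{\lambda(1-u)}{(1+u)(\lambda-u)(1-\lambda u)}.\tag{6}$$
Set $K_\lambda(u)=\frac{(1-\lambda)(1+u)}{\lambda(1-u)}$. Direct calculation shows that
$$\frac1{\Phi_\lambda(u)}=1-u^2-(1-\lambda)uK_\lambda(u),\qquad\frac1{(\lambda-u)\Phi_\lambda(u)}=1+u+K_\lambda(u).\tag{7}$$
As $1-\omega^2=(1-\lambda)(3+\lambda)/4$, it follows that
$$uK_\lambda(u)\le\frac{3+\lambda}4\quad\Longrightarrow\quad W(u)\le\frac1{\omega^2-u^2}.\tag{8}$$

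Next, let $w=\beta/\lambda\le(1+\lambda)^{-2}$. For $\lambda\le0.62$ and $0\le u<\min\{\lambda,1/2\}$,
$$W(u)\le\frac{w\lambda}{\lambda-u}+1-w.\tag{9}$$
Indeed, between $0$ and $u$ the second fraction in (4) grows by $\lambda^2u/(1-\lambda u)$. The third drops by at least the larger amount $u/(1+u)$, and the fourth also drops. Taking $\eta=1$ shows that (9) holds for $\Phi_\lambda$ with $w=(1+\lambda)^{-2}$.

Finally, write $P_\rho(A\times B)=\Pr(X^n\in A,\,Y^n\in B)$.

**Lemma 1.** Let $A,B$ be nonempty and let $x(\rho)=P_\rho(A\times B)$. For $0\le r<1$ and $-1<r'\le r$,
$$(1-r)|x'(r)|\le x(r)\ln\frac1{x(r)},\qquad(1-r)\ln\frac1{x(r)}\le(1-r')\ln\frac1{x(r')}.$$

*Proof.* Let $|\tau|\le1$. Freeze each coordinate with probability $r$ to a common uniform bit, and make the others $\tau$-correlated. The resulting pair is $(r+(1-r)\tau)$-correlated. If $A',B'$ are the sections of $A,B$ given the frozen bits, then $x(r)=\mathbb E[\mu(A')\mu(B')]$. Hypercontractivity [11] gives $P_\tau(A'\times B')\le(\mu(A')\mu(B'))^{1/(1+|\tau|)}$. By Jensen's inequality,
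$$x(r+(1-r)\tau)\le x(r)^{1/(1+|\tau|)}.$$
Letting $\tau\to0$ from both sides proves the first claim. Taking $\tau<0$ proves the second when $r'\ge2r-1$. The general case follows by iteration, passing through $0$ if $r'<0$. ∎

## III. Optimality Among All Pairs

We begin with explicit regions in which $k=1$ is optimal.

**Theorem 1 (Dictators).** Suppose that

(a) $\rho_0\rho_1\le0$ and $|\rho_1|\le1/2$, or

(b) $|\rho_0|,|\rho_1|\le1/3$.

Then $D_{f,g}\le\mathsf d(\rho_0\|\rho_1)$ for all $n$ and all Boolean functions $f,g$.

The next theorem allows any reference correlation, so the optimal level can be arbitrarily large.

**Theorem 2 (Close Hypotheses).** There is an absolute constant $\sigma_0>0$ such that, whenever $\sigma\le\sigma_0$, inequality (1) holds for all $n$ and all Boolean functions $f,g$.

Dividing (1) by $(\rho_0-\rho_1)^2/2$ and letting $\rho_0\to\rho_1=r$ recovers the theorem of [4]:
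$$G(r)\le M_n(r):=\max_{1\le k\le n}\frac{k^2r^{2k-2}}{1-r^{2k}}.$$
Our proofs do not use that theorem.

### A. Proof of Theorem 1(a)

Write $\rho_0=-a\le0\le\rho_1=b\le1/2$. We first reduce to monotone functions by the usual shifting argument (cf. [10]).

Negating $g$ if necessary, assume $s_0\le s_1$. Write $f=\bar f_i+\chi_{\{i\}}f_i$, where $\bar f_i$ and $f_i$ do not depend on coordinate $i$, and likewise for $g$. Then
$$\langle f,T_\rho g\rangle=\langle\bar f_i,T_\rho\bar g_i\rangle+\rho\langle f_i,T_\rho g_i\rangle.$$
Replace $f_i,g_i$ by $|f_i|,|g_i|$. The functions stay Boolean and keep their means. The value $s_1$ does not decrease and $s_0$ does not increase, so by (5) the divergence does not decrease. Every actual change increases $\sum_j(\widehat f(\{j\})+\widehat g(\{j\}))$. After finitely many steps, therefore, $f_i,g_i\ge0$ for all $i$. Then $4\beta s'(\rho)=\sum_i\langle f_i,T_\rho g_i\rangle\ge0$ on $[-1,1]$.

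Now $-a\le s_0\le0\le s_1\le\omega b$, and
$$D_{f,g}=\int_{s_0}^0(u-s_0)W\,du+|s_0|\int_0^{s_1}W\,du+\int_0^{s_1}uW\,du.$$
The first term is the mutual information of the two outputs at correlation $\rho_0$. By [12], it is at most $\mathsf d(\rho_0\|0)$ for all Boolean $f,g$. Splitting $\mathsf d(\rho_0\|\rho_1)$ in the same way, we see that the following lemma completes the proof.

**Lemma 2.** If $s$ is nondecreasing on $[0,1]$, $0\le b\le1/2$, and $s_1=s(b)$, then
$$\int_0^{s_1}W\,du\le\operatorname{artanh}b,\qquad\int_0^{s_1}uW\,du\le-\tfrac12\ln(1-b^2).\tag{10}$$

*Proof.* Let $\ell=\ln\frac\lambda{\lambda-s_1}$.

*Case 1: $\lambda\le0.15$.* At $\rho=0$, the first cell in (2) has probability $x_0=w\lambda^2\le(3/23)^2$. Lemma 1 gives $\ell\le\frac b{1-b}\ln\frac1{x_0}$. Since $b/(1-b)$ is a convex function of $\operatorname{artanh}b$, checking $b=1/2$ shows that it is at most $1.821\operatorname{artanh}b$. Using (9) and $w\ln(1/w)\le1-w$, we obtain
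$$\int_0^{s_1}W\,du\le w\lambda\ell+(1-w)\omega b\le\Big[w\cdot3.642\lambda\ln\frac1\lambda+(1-w)(1.821\lambda+\omega)\Big]\operatorname{artanh}b.$$
The bracket is at most $1.037w+0.85(1-w)$, which is less than $1$ if $w\le0.8$. If $w>0.8$, then $\lambda<0.12$, and the bracket is at most $0.93w+0.85(1-w)$. This proves the first bound.

For the second, (9) gives
$$2\int_0^{s_1}uW\,du\le2x_0(\ell-1+e^{-\ell})+\omega^2b^2\le x_0\min\{\ell^2,2\ell\}+0.331b^2.$$
We have $x_0\ln^2x_0\le0.283$ and $2x_0\ln(1/x_0)\le0.139$. Thus $x_0\ell^2\le0.64b^2$ for $b\le1/3$, and $2x_0\ell\le0.64b^2$ for $1/3\le b\le1/2$. The right side is therefore at most $b^2\le-\ln(1-b^2)$.

In the remaining cases, we put $\Omega(u)=\int_0^u\Phi_\lambda$ and prove
$$\Omega(s_1)\le\operatorname{artanh}b.\tag{11}$$
This implies both bounds in (10). Indeed, (7) gives $u\le\tanh\Omega(u)$, and so $\int_0^{s_1}u\Phi_\lambda\,du\le\ln\cosh\Omega(s_1)$.

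*Case 2: $0.15\le\lambda\le0.62$.* Take $v=4/7$ for $\lambda\in[0.15,0.25]$ and $v=3/4$ for $\lambda\in[0.25,0.62]$. For either value,
$$v^j-b^j\le(v+\tfrac12)(v-b)\qquad(j\ge0).$$
To see this, note that $(v^j-b^j)/(v-b)$ is nondecreasing in $b$, and at $b=1/2$ is largest for $j=2$. By (3) and $s(v)\le s(1)\le\lambda$,
$$s_1=\frac bv s(v)-b\sum_kc_k(v^{k-1}-b^{k-1})\le\frac bv s(1)+\frac{1-s(1)}2\,b(v+\tfrac12)(v-b).$$
The right side is nondecreasing in $s(1)$, so
$$\lambda-s_1\ge\lambda(1-b/v)(1-\alpha b),\qquad\alpha:=\frac{v(2v+1)}4\cdot\frac{1-\lambda}\lambda<2.$$
Hence (9), applied to $\Phi_\lambda$, gives $\Omega(s_1)\le E(b)$, where
$$E(b):=\frac\lambda{(1+\lambda)^2}\big[-\ln(1-b/v)-\ln(1-\alpha b)+(2+\lambda)\omega b\big].$$

The first logarithm alone gives $E''(b)\ge0.28(1-4b/3)^{-2}$. Since $1-4b/3\le(1-1.1b)(1-b^2)$, we also have
$$\operatorname{artanh}''b\le\frac{2b(1-1.1b)^2}{(1-4b/3)^2}\le\frac{0.27}{(1-4b/3)^2}.$$
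Thus $E-\operatorname{artanh}$ is convex and vanishes at $0$. It suffices to prove $E(1/2)\le\frac12\ln3=0.5493\ldots$, that is,
$$-\ln\Big(1-\frac1{2v}\Big)-\ln\Big(1-\frac\alpha2\Big)+\frac{2+3\lambda+\lambda^2}4-\frac{\ln3}2\Big(\lambda+2+\frac1\lambda\Big)\le0.$$
The left side is convex in $1/\lambda$, because $\alpha$ is affine in $1/\lambda$ and $3/4>\frac12\ln3$. Only the endpoints need to be checked:

| $v$ | $4/7$ | $4/7$ | $3/4$ | $3/4$ |
|---|---|---|---|---|
| $\lambda$ | $0.15$ | $0.25$ | $0.25$ | $0.62$ |
| $E(1/2)$, rounded up | $0.536$ | $0.544$ | $0.483$ | $0.547$ |

*Case 3: $\lambda\ge0.62$.* Since $s_1\le\omega b$, it suffices for (11) to show $\omega\Phi_\lambda(\omega r)\le1/(1-r^2)$ for $0\le r\le1/2$. By (7), this follows from
$$\frac{\omega rK_\lambda(\omega r)}{1+\omega r^2}\le\frac12.$$
The left side is nondecreasing in $r$. At $r=1/2$, the inequality reads
$$4(1-\lambda^2)(5+\lambda)\le\lambda(3-\lambda)(9+\lambda).$$
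On $[0.62,1]$ the left side decreases and the right side increases. At $0.62$, they are $13.83\ldots$ and $14.19\ldots$. ∎

### B. Proof of Theorem 1(b)

By part (a), we may take $\rho_0,\rho_1\in[0,1/3]$. For $r\in(0,1/3]$ with $r\neq\rho_0$, let $q=(s(r)-s_0)/(r-\rho_0)$. Substituting $u=s(r)$ in (5), we see that it suffices to prove
$$(1-r^2)\,q\,s'(r)\,W(s(r))\le1.\tag{12}$$
This is trivial unless $q$ and $s'(r)$ have the same sign. Negating $g$ if necessary, let both be positive. We claim that we may assume
$$0\le u:=s(r)\le\omega r,\qquad|q|\le\omega,\qquad|s'(r)|\le\omega.\tag{13}$$
If $s(r)\ge0$, this follows from (3), since $k\rho^{k-1}\le1$ on $[0,1/3]$. If $s(r)<0$, we use
$$rs'(r)-s(r)=\sum_k(k-1)c_kr^k\le r^2,\qquad q-\frac{s(r)}r=\rho_0\sum_kc_k\frac{r^{k-1}-\rho_0^{k-1}}{r-\rho_0}\le\rho_0.$$
These give $|s(r)|\le r^2$ and $q,s'(r)\le1/3$. As $\omega$ always exceeds $1/2$, (13) holds after negating $g$.

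If $\lambda\ge1/3$, then $u\le(1+\lambda)/6$ gives
$$\frac{uK_\lambda(u)}{3+\lambda}\le\frac16\cdot\frac{1+\lambda}\lambda\cdot\frac{7+\lambda}{3+\lambda}\cdot\frac{1-\lambda}{5-\lambda}\le\frac16\cdot4\cdot\frac{11}5\cdot\frac17<\frac14.$$
By (8), $W(u)\le1/(\omega^2(1-r^2))$, and (12) follows.

If $\lambda<1/3$, the two parts of Lemma 1 give
$$\frac{|s'(r)|}{\lambda-u}\le\frac1{(1-r)^2}\ln\frac1{w\lambda^2}.$$
By (9) and $(1+r)/(1-r)\le2$,
$$(1-r^2)|s'(r)|W(u)\le2w\lambda\ln\frac1{w\lambda^2}+(1-w)\omega\le w\cdot4\lambda\ln\frac1\lambda+(1-w)(2\lambda+\omega).$$
This is at most $\max\{4/e,4/3\}<3/2$. Since $|q|\le\omega\le2/3$, (12) follows. ∎

### C. Proof of Theorem 2

We show that a pair either loses a fixed fraction of the Fisher information or satisfies the conclusion of (8). In the first case, a uniform second-order expansion proves (1). In the second, convexity does.

We use the following form of Glaeser's inequality [6].

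**Lemma 3.** Let $F\ge0$ be $C^2$ on $[0,\infty)$, or on $[0,T]$ with $F'(T)=0$. Suppose that $F'(0)<0$, and that $F''\le C$ wherever $F\le F(0)$, where $C>0$. Then $F'(0)^2\le2CF(0)$.

*Proof.* Up to the first zero of $F'$, we have $F'(\theta)\le F'(0)+C\theta$. That zero cannot precede $\theta_*=|F'(0)|/C$. Hence $0\le F(\theta_*)\le F(0)-F'(0)^2/(2C)$. ∎

**Lemma 4.** Let $0.3\le r<1$, $s'(r)>0$, and $G(r)>0.92M_n(r)$. Then $s(r)\ge0$ and $W(s(r))\le1/(\omega^2-s(r)^2)$.

*Proof.* Suppose that the conclusion fails. Put $t=-\ln r$, $u=|s(r)|$, and $M=M_n(r)$. Call the block *short* if $r^n\ge3^{-1/2}$, and *long* otherwise.

For a long block, the least $k$ with $r^k\le3^{-1/2}$ satisfies $k\le n$ and $\frac12\ln3\le kt\le\ln\frac{10}3$. The function $(e^{2x}-1)/x^2$ is convex for $x>0$, so checking the two endpoints gives
$$(rt)^2M\ge\frac{(kt)^2}{e^{2kt}-1}\ge0.143.\tag{14}$$

*Step 1: bounding the coefficient of the singularity.* If $s(r)\ge0$, put $F=\lambda-s$ and $\gamma=(\lambda-u)\Phi_\lambda(u)$. By (8), $uK_\lambda(u)>(3+\lambda)/4>(3+u)/4$. Then (7) gives
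$$\frac1\gamma>\frac54+u+\frac3{4u}>2.98.\tag{15}$$

If $s(r)<0$, put $F=\eta+s$ and $\gamma=(\eta-u)\Phi_\eta(u)$. Here $\sum c_k^+r^k\le\sum c_k^--u$, so $\sum c_k^+(1+r^k)\le1-u$. Consequently,
$$s'(r)^2\le(1-u)^2\max_{k\le n}\Big(\frac{kr^{k-1}}{1+r^k}\Big)^2\le0.55(1-u)^2M.$$
For a long block, the last step uses (14) and $x/(e^x+1)\le0.28$. For a short block, it uses $(1-r^k)/(1+r^k)\le0.27$.

Since $G(r)>0.92M$, we must have $1/\Phi_\eta(u)<\frac23(1-u)^2$. By (7) and $1-\eta\le1-u$, this gives $K_\eta(u)>\frac53+\frac1{3u}$. Hence
$$\frac1\gamma>\frac83+u+\frac1{3u}>3.8.\tag{16}$$

For either sign of $s(r)$, we have $F\ge0$ on $[0,1]$ and
$$G(r)\le\gamma\,s'(r)^2/F(r).\tag{17}$$
We now apply Lemma 3 to $F$ in a suitable parameter $\theta$. We start at $\rho=r$ and move in the direction in which $F$ decreases.

*Step 2: long blocks.* Let $\rho=\exp(-e^\theta)$ with $\theta\in\mathbb R$. For $x=ke^\theta$, we have $\rho^k=e^{-x}$ and $\partial_\theta^2\rho^k=(x^2-x)e^{-x}$. The function $(x^2-x-0.19)e^{-x}$ has critical points $0.3$ and $2.7$, with values $-0.4e^{-0.3}$ and $4.4e^{-2.7}$. Its modulus on $[0,\infty)$ is therefore at most $0.3$. It follows that
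$$|\partial_\theta^2s-0.19s|\le0.3.$$
Thus $\partial_\theta^2F\le0.3-0.19u$ wherever $F\le F(r)$. Lemma 3 and (17) give
$$(rt)^2G(r)\le(0.6-0.38u)\gamma.$$
By (15) or (16), respectively, $0.13/\gamma+0.38u$ is at least
$$0.1625+0.51u+\frac{0.0975}u\qquad\text{or}\qquad0.34+0.51u+\frac{0.043}u.$$
Both exceed $0.6$ by the inequality of arithmetic and geometric means. So $(rt)^2G(r)\le0.13$, and (14) gives $G(r)<0.92M$, a contradiction.

*Step 3: short blocks.* If $s(r)\ge0$, let $\rho^n=\cos\theta$. We move toward $\theta=0$, where $\partial_\theta F=0$. Along the way $\tan^2\theta\le2$, so for $m=k/n$,
$$|\partial_\theta^2\cos^m\theta|=m\cos^m\theta\,\big(1+(1-m)\tan^2\theta\big)\le m(3-2m)\le\tfrac98.$$
At $\rho=r$, we have $(d\theta/d\rho)^2=n^2r^{2n-2}/(1-r^{2n})\le M$. Lemma 3, (15), and (17) give $G(r)\le\frac94\gamma M<0.76M$.

If $s(r)<0$, let $\rho=re^{-\theta}$ with $\theta\ge0$. Since $nt\le2$, we have $\partial_\theta^2F\le\max_{k\le n}k^2r^k=n^2r^n$. By Lemma 3, (16), and (17),
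$$G(r)\le2\gamma n^2r^{n-2}\le2\gamma\frac{1-r^{2n}}{r^n}M\le\frac4{\sqrt3}\gamma M<0.61M.$$
Both bounds contradict the hypothesis. ∎

The next expansion is uniform in $n$, in the functions, and in the correlations, even though some cells may be very small.

**Lemma 5.** For each $\delta>0$, there is $\sigma(\delta)>0$ with the following property. For all $n,f,g$, all $\rho_0,\rho_1\in[0,1)$ with $\sigma\le\sigma(\delta)$, and all $r$ between $\rho_0$ and $\rho_1$,
$$\big|D_{f,g}-\tfrac12(\rho_0-\rho_1)^2G(r)\big|\le\delta(\rho_0-\rho_1)^2M_n(r).$$

*Proof.* Let $\nu(r)=\min\{1,n(1-r)\}$. Taking $k=\min\{n,\lfloor1/(1-r)\rfloor\}$, for which $r^{k-1}\ge1/e$, we get
$$(1-r)^2M_n(r)\ge\tfrac12k(1-r)r^{2k-2}\ge\frac{\nu(r)}{4e^2}.\tag{18}$$

Let $x(r)$ be the probability of one cell. For $k\le n$, the binomial probabilities $k(1-r)r^{k-1}$ and $\binom k2(1-r)^2r^{k-2}$ are at most $1-r^n\le\nu(r)$. Hence
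$$(1-r)|x'|\le\nu,\qquad(1-r)^2|x''|\le2\nu.\tag{19}$$
We also claim that
$$(1-r)|x'|\le x\big[1+\ln(1+2\nu/x)\big].\tag{20}$$
For $\nu=1$, this follows from Lemma 1. Otherwise, let $N$ be the Hamming distance between $X^n$ and $Y^n$. Differentiating the density, which is proportional to $(1+r)^{n-N}(1-r)^N$, gives $(1-r)|x'|/x\le1+\mathbb E[N\mid\text{cell}]$. By Jensen's inequality,
$$\mathbb E[N\mid\text{cell}]\le\ln\big(1+\mathbb E[e^N-1]/x\big).$$
Since $\mathbb E[e^N-1]\le e^\nu-1\le2\nu$, (20) follows.

Assume $0<\sigma\le1/2$, and put $y(z)=x(\rho_1+(1-\rho_1)z)/\nu(\rho_1)$. Here $z$ ranges over the interval $I$, of length $\sigma$, between $0$ and $z_0=(\rho_0-\rho_1)/(1-\rho_1)$. On $I$, both $1-r$ and $\nu(r)$ are within a factor $2$ of their values at $\rho_1$. So (19) and (20) give, with an absolute constant $C$,
$$|y'|\le C,\qquad|y''|\le C,\qquad|y'|\le Cy\ln(e+1/y).$$

Let $J(z,z')=y'(z)y'(z')/y(z')$. We show that the oscillation of $J$ on $I^2$ tends to zero uniformly as $\sigma\to0$. If $\min y\ge\sigma^{1/4}$, then $|\nabla J|=O(\sigma^{-1/2})$, and the oscillation is $O(\sigma^{1/2})$. Otherwise, for small $\sigma$, we have $y\le2\sigma^{1/4}$ throughout $I$, and $\ln\ln(1/y)$ has bounded derivative. Then
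$$|J(z,z')|=O\big(y(z)\ln^2y(z)\big)=O(\sigma^{1/4}\ln^2\sigma).$$

Now $D_{f,g}/\nu(\rho_1)$ is the sum over the four cells of
$$y(z_0)\ln\frac{y(z_0)}{y(0)}-y(z_0)+y(0)=\int_{z_0}^0\!\int_{z_0}^{z'}J(z,z')\,dz\,dz',$$
an integral over a triangle of area $\sigma^2/2$. Also, $(\rho_0-\rho_1)^2G(r)/\nu(\rho_1)$ is the sum of $\sigma^2J(z,z)$ at the point $z$ corresponding to $r$. The error in the lemma is thus $\nu(\rho_1)\,o(\sigma^2)$ uniformly, and (18) finishes the proof. ∎

We now prove Theorem 2 with $\sigma_0=\min\{1/30,\sigma(0.02)\}$. By Theorem 1(b), we may assume that $\rho_0\ne\rho_1$ and that both are at least $0.3$.

Suppose that $G(r)\le0.92M_n(r)$ for some $r$ between them. Apply Lemma 5 to $(f,g)$ and to a pair of parities attaining $M_n(r)$. This gives
$$D_{f,g}\le0.48(\rho_0-\rho_1)^2M_n(r)\le L_n.$$

Otherwise, $s'$ does not vanish between $\rho_0$ and $\rho_1$, and we may take it to be positive. By Lemma 4, $s_0,s_1\ge0$, and $W(u)\le1/(\omega^2-u^2)$ for $u$ between $s_0$ and $s_1$. Put $\tilde s_i=\omega^{-1}\sum_kc_k^+\rho_i^k$ for $i=0,1$. Then $s_i\le\omega\tilde s_i$. Since $s$ increases on the interval, also $|s_1-s_0|\le\omega|\tilde s_1-\tilde s_0|$. By (5),
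$$D_{f,g}\le\int_0^1\frac{(s_1-s_0)^2\,\tau\,d\tau}{\omega^2-((1-\tau)s_0+\tau s_1)^2}\le\int_0^1\frac{(\tilde s_1-\tilde s_0)^2\,\tau\,d\tau}{1-((1-\tau)\tilde s_0+\tau\tilde s_1)^2}=\mathsf d(\tilde s_0\|\tilde s_1).$$
By (3), $(\tilde s_0,\tilde s_1)$ is a convex combination of $(0,0)$ and the points $(\rho_0^k,\rho_1^k)$ with $k\le n$. As in [3], joint convexity gives $\mathsf d(\tilde s_0\|\tilde s_1)\le L_n$. ∎

## IV. The Largest Divergence

Let $D^*(\rho_0,\rho_1)=\sup_{n,f,g}D_{f,g}$. For standard Gaussian variables $Z,Z'$ with correlation $\rho$, let $Q_\rho(z)=\Pr(Z\ge z,\,Z'\ge z)$.

**Theorem 3 (Order of the Maximum).** There is an absolute constant $c>0$ such that, for all $\rho_0,\rho_1\in(-1,1)$,
$$c\min\{\sigma,\sigma^2\}\le D^*(\rho_0,\rho_1)\le(\ln4)\min\{\sigma,\sigma^2\}.$$
If $\sigma\ge1$, then $L_n\le\ln(1+\sigma)$ for every $n$. Consequently, there is an absolute constant $\sigma_1$ such that, whenever $\sigma\ge\sigma_1$, inequality (1) fails for some pair at every sufficiently large $n$.

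For opposite signs, we can identify the leading constant.

**Theorem 4 (Hamming Balls).** For every fixed $\rho_0\in(-1,0]$,
$$\lim_{\rho_1\uparrow1}(1-\rho_1)D^*(\rho_0,\rho_1)=\max_{z>0}z^2Q_{|\rho_0|}(z).$$
If $z$ is a maximizer, this value is achieved, as $n\to\infty$ and then $\rho_1\uparrow1$, by the $\pm1$-valued indicators of the Hamming balls
$$\Big\{\boldsymbol x:\sum_i(-1)^{x_i}\ge z\sqrt n\Big\},\qquad\Big\{\boldsymbol y:\sum_i(-1)^{y_i}\le-z\sqrt n\Big\}.$$

For $\rho_0=0$, the limit is about $0.0289$, and each ball has measure about $0.226$.

### A. Proof of Theorem 3

*Upper bounds.* Suppose $\sigma\le1$. Freeze coordinates with probability $\rho_1$ as in Lemma 1. The remaining coordinates have correlation $\pm\sigma$ under $\rho_0$ and correlation $0$ under $\rho_1$. Given the frozen bits, the divergence of the outputs is at most their $\chi^2$-divergence. The latter is zero if a restricted function is constant. Otherwise it is the square of the normalized covariance of the restricted pair, which is at most $\sigma^2$. Joint convexity gives $D_{f,g}\le\sigma^2$.

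If $\sigma\ge1$, then $\rho_0<\rho_1$ and $(1-\rho_0)/(1-\rho_1)=1+\sigma$. Lemma 1 gives $P_{\rho_1}\ge P_{\rho_0}^{1+\sigma}$ in every cell. So $D_{f,g}$ is at most $\sigma$ times the entropy of $P_{\rho_0}$, and hence at most $\sigma\ln4$. In the same range,
$$\frac{1-\rho_0^k}{1-\rho_1^k}=(1+\sigma)\frac{\sum_{j<k}\rho_0^j}{\sum_{j<k}\rho_1^j}\le1+\sigma,\qquad\frac{1+\rho_0^k}{1+\rho_1^k}\le2\le1+\sigma.$$
This proves $L_n\le\ln(1+\sigma)$.

*Lower bounds.* Let $\rho_-=\min\{\rho_0,\rho_1\}$, and let $k\ge1$ be least with $\rho_-^k\le1/2$. Then $1/2\le k(1-\rho_-)\le2$ and $\rho_-^{k-1}>1/2$. Therefore
$$|\rho_0^k-\rho_1^k|\ge\frac k2|\rho_0-\rho_1|\ge\frac\sigma{4(1+\sigma)}.$$
Pinsker's inequality, applied to a parity of $k$ bits, gives
$$D^*\ge\frac{\sigma^2}{32(1+\sigma)^2}.\tag{21}$$

For a second bound, take disjoint $k$-sets $S_1,\dots,S_m$, and let $V=m^{-1/2}\sum_j\chi_{S_j}$. For $z>0$, let $f,g$ indicate $A=\{V\ge z\}$ and $B=\{V\le-z\}$. By the central limit theorem, $P_\rho(A\times B)\to Q_{-\rho^k}(z)$ as $m\to\infty$. A Gaussian tail bound for $Z+Z'$ gives $Q_{-\rho}(z)\le e^{-z^2/(1-\rho)}$. Data processing and $d(p\|q)\ge p\ln(1/q)-\ln2$ now yield
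$$D^*\ge\frac{z^2Q_{-\rho_0^k}(z)}{1-\rho_1^k}-\ln2.\tag{22}$$
If $\sigma\ge1$, then $\rho_0^k\le1/2$ and $1-\rho_1^k\le k(1-\rho_1)\le2/(1+\sigma)$. Since $Q_\rho(z)$ increases with $\rho$, (22) gives $D^*\ge\frac12Q_{-1/2}(1)\,\sigma-\ln2$. Use this for large $\sigma$ and (21) for bounded $\sigma$. ∎

**Remark 1.** At $(\rho_0,\rho_1)=(0,0.99)$, (22) with $z=3/4$ gives $D^*>2.19$, whereas $L_n<1.96$ for all $n$.

**Remark 2.** Inequality (1) already fails for $n=20$. The sets $A$ and $B$ of strings of weight at most $8$ and at least $12$ have measure $263950/2^{20}>1/4$ and are at distance $4$. Fix $\rho_0$ so close to $-1$ that $p:=P_{\rho_0}(A\times B)>1/4$. As $\rho_1\uparrow1$, we have $D_{f,g}\ge4p\ln\frac1{1-\rho_1}-O(1)$, whereas $L_n\le\ln\frac2{1-\rho_1}$.

### B. Proof of Theorem 4

Let $\Psi$ be the standard Gaussian distribution function, and let $\mathcal I=\Psi'\circ\Psi^{-1}$. Write $\boldsymbol y^i$ for $\boldsymbol y$ with coordinate $i$ flipped. We use two published results.

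*Bobkov's inequality* [2]. For $\psi:\mathbb F_2^n\to[0,1]$,
$$\mathcal I(\mathbb E\psi)\le\mathbb E\sqrt{\mathcal I(\psi)^2+|\nabla\psi|^2},\qquad|\nabla\psi|^2(\boldsymbol y):=\frac14\sum_i(\psi(\boldsymbol y)-\psi(\boldsymbol y^i))^2.$$

*The two-function Majority Is Stablest theorem* [9]. For $|\rho|<1$ and $\delta>0$, there is $\tau>0$, independent of $n$, with the following property. If all influences of $\psi_1,\psi_2:\mathbb F_2^n\to[0,1]$ are at most $\tau$, then
$$\langle\psi_1,T_\rho\psi_2\rangle\le\Pr\big(Z\le\Psi^{-1}(\mathbb E\psi_1),\ Z'\le\Psi^{-1}(\mathbb E\psi_2)\big)+\delta,$$
where $Z,Z'$ are standard Gaussian with correlation $|\rho|$.

**Lemma 6.** Fix $\rho_0$. Consider a sequence of quadruples $(n,A,B,\rho_1)$ along which
$$\rho_1\uparrow1,\qquad P_{\rho_0}(A\times B)\to p,\qquad(1-\rho_1)\ln\frac1{P_{\rho_1}(A\times B)}\to z^2,$$
where $0<z<\infty$. Then $p\le Q_{|\rho_0|}(z)$.

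*Proof.* Put $\epsilon=(1-\rho_1)/2$, $U=T_{\rho_1}1_A$, and $\xi=\sqrt{8\epsilon\ln(1/U)}$. We show that, in the limit, $\xi$ behaves like the distance from $A$ in Gaussian space.

*Step 1: increments of $\xi$.* Condition on $Y^n=\boldsymbol y$ and $X^n\in A$, under correlation $\rho_1$. Let $\pi_i$ be the conditional probability that $X_i\ne y_i$. Then
$$R_i(\boldsymbol y):=\frac{U(\boldsymbol y^i)}{U(\boldsymbol y)}=\pi_i\frac{1-\epsilon}\epsilon+(1-\pi_i)\frac\epsilon{1-\epsilon}=1+\frac{1-2\epsilon}{1-\epsilon}\Big(\frac{\pi_i}\epsilon-1\Big).$$
In particular $|\ln R_i|\le\ln(1/\epsilon)$, so
$$|\xi(\boldsymbol y)-\xi(\boldsymbol y^i)|\le\zeta:=\sqrt{8\epsilon\ln(1/\epsilon)}\to0.\tag{23}$$
The conditional law of the noise has divergence $\ln(1/U(\boldsymbol y))$ from its unconditional product law. Hence $\sum_id(\pi_i\|\epsilon)\le\ln(1/U(\boldsymbol y))$. Let $\varphi(R)=R\ln R-R+1$. As $R_i$ lies between $1$ and $\pi_i/\epsilon$, we have $d(\pi_i\|\epsilon)\ge\epsilon\varphi(\pi_i/\epsilon)\ge\epsilon\varphi(R_i)$. Thus
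$$8\epsilon^2\sum_i\varphi(R_i(\boldsymbol y))\le\xi(\boldsymbol y)^2.\tag{24}$$
Moreover, $\varphi(e^x)+\varphi(e^{-x})\ge x^2$, since the left side vanishes at $0$ and has derivative $2x\cosh x$. Because $R_i(\boldsymbol y^i)=1/R_i(\boldsymbol y)$, this gives
$$\frac14(\xi(\boldsymbol y)-\xi(\boldsymbol y^i))^2\le\frac{16\epsilon^2\,[\varphi(R_i(\boldsymbol y))+\varphi(R_i(\boldsymbol y^i))]}{(\xi(\boldsymbol y)+\xi(\boldsymbol y^i))^2}\tag{25}$$
whenever the denominator is positive.

*Step 2: the limiting law of $\xi$.* Pass to a subsequence along which the law of $\xi$ under $\mu$ converges weakly on $[0,\infty]$. Let $H$ be the limiting distribution function, and let $r>0$ be a point where $H$ is differentiable.

For small $h>0$, put $I=[r,r+h]$. Let $\psi$ equal $1$ up to $r+h^2$, equal $0$ from $r+h-h^2$ on, and be linear in between. By (23), eventually $\psi(\xi)$ changes only across edges on which both values of $\xi$ lie in $I$. Sum (25) over these edges, use the symmetry between their endpoints, and apply (24). This gives
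$$\mathbb E|\nabla\psi(\xi)|^2\le\frac1{(h-2h^2)^2}\,\mathbb E\Big[1_{\{\xi\in I\}}\frac{4\xi^2}{(2\xi-\zeta)^2}\Big]=\frac{(1+o(1))\,\mu(\xi\in I)}{(h-2h^2)^2}.$$
The gradient vanishes outside $\{\xi\in I\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\nabla\psi(\xi)|\le\frac{(1+o(1))\,\mu(\xi\in I)}{h-2h^2}.$$
Also $\mathbb E\,\mathcal I(\psi(\xi))\le\mu(\xi\in I)$. In the limit, Bobkov's inequality therefore yields
$$\mathcal I\Big(\int\psi\,dH\Big)\le\Big(1+\frac1{h-2h^2}\Big)\big(H(r+h)-H(r)\big).$$
Letting $h\to0$, we obtain $H'\ge\mathcal I(H)$ almost everywhere. So the nondecreasing function $\Psi^{-1}\circ H$ has derivative at least $1$ almost everywhere on the set where it is finite. Hence
$$\Psi^{-1}(H(r'))-\Psi^{-1}(H(r))\ge r'-r\tag{26}$$
whenever $0<r<r'$, $H(r)>0$, and $H(r')<1$.

*Step 3: locating $A$ and $B$.* For $r>0$, let $A_r=A\cap\{\xi>r\}$. The Fourier expansion of $T_{\rho_1}$ gives the first inequality in
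$$\mu(A_r)^2\le\langle1_{A_r},T_{\rho_1}1_{A_r}\rangle\le\langle1_{A_r},U\rangle\le\mu(A_r)e^{-r^2/(8\epsilon)}.$$
Thus $\mu(A_r)\to0$. For $0<r'<2z$, we have
$$\mu(B\cap\{\xi\le r'\})\le e^{r'^2/(8\epsilon)}P_{\rho_1}(A\times B)\to0.$$

Fix $0<r<r'<2z$, and choose Lipschitz functions $\psi_1,\psi_2$ with values in $[0,1]$ as follows. The function $\psi_1$ equals $1$ on $[0,r/2]$ and $0$ on $[r,\infty]$. The function $\psi_2$ equals $0$ on $[0,r']$ and $1$ on $[(r'+2z)/2,\infty]$. The last two estimates give
$$p\le\liminf\,\langle\psi_1(\xi),T_{\rho_0}\psi_2(\xi)\rangle.$$
The means of $\psi_1(\xi)$ and $\psi_2(\xi)$ have limits at most $H(r)$ and $1-H(r')$. If either bound is zero, then $p=0$. Otherwise, since all influences tend to zero by (23), Majority Is Stablest gives
$$p\le\Pr(Z\ge z_1,\,Z'\ge z_2),\qquad z_1=-\Psi^{-1}(H(r)),\quad z_2=\Psi^{-1}(H(r')).$$
This probability is symmetric in $(z_1,z_2)$, and it is log-concave by Prékopa's theorem. It is therefore at most $Q_{|\rho_0|}((z_1+z_2)/2)$. By (26), $p\le Q_{|\rho_0|}((r'-r)/2)$. Now let $r\downarrow0$ and $r'\uparrow2z$. ∎

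We can now prove Theorem 4. The lower bound, together with its attainment by Hamming balls, is (22) with $k=1$.

For the upper bound, take any sequence $(n,f,g,\rho_1)$ with $\rho_1\uparrow1$. We have
$$(1-\rho_1)D_{f,g}\le\sum_{\text{cells}}P_{\rho_0}\cdot(1-\rho_1)\ln\frac1{P_{\rho_1}}.$$
Pass to a subsequence along which both factors converge in $[0,\infty]$ for every cell, say to $p$ and $z^2$. By Lemma 1, the second factor is at most $2\ln(1/P_{\rho_0})$. A cell with $p=0$ thus contributes nothing in the limit, and a cell with $p>0$ has $z<\infty$ and contributes $pz^2$.

Call a cell *active* if $p>0$ and $z>0$. Under $\rho_1$, its probability is exponentially small in $1/(1-\rho_1)$. Two active cells cannot share a row or a column, because the marginals do not depend on $\rho$.

Nor can they form a diagonal. By (2) and $|s(\rho_1)|\le\rho_1$, the total probability of a diagonal under $\rho_1$ is at least $1-\rho_1$ times its value under $\rho=0$. If the diagonal contains the cell $A\times B$, the latter value is at least $\mu(A)\mu(B)\ge P_{\rho_0}(A\times B)^2$. So a diagonal containing an active cell does not have exponentially small probability.

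At most one cell is therefore active. By Lemma 6, it contributes at most $z^2Q_{|\rho_0|}(z)$. ∎

## V. Discussion

Theorems 2 and 3 show that the unbiasedness assumption of [3] can be removed when $\sigma$ is small and cannot be removed when $\sigma$ is large. We have not computed $\sigma_0$ and $\sigma_1$, and the exact boundary of the region where (1) holds remains open. For instance, at $\rho_0=0$ we know that (1) holds for $|\rho_1|\le1/2$ and fails for large $n$ at $\rho_1=0.99$.

For fixed $\rho_0>0$, the arguments of Section IV place every limit point of $(1-\rho_1)D^*$, as $\rho_1\uparrow1$, between $\max_{z>0}z^2Q_{-\rho_0}(z)$ and $\max_{z>0}z^2Q_{\rho_0}(z)$. We do not know the exact constant in that case.
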